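# A one-lemma proof of the redundant samples deletion theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimum enclosing ball; Core vector machine; Samples deletion; Safe screening

**Abstract.** The online core vector machine of Wang, Zhang, Zhang and Qiao rests on a theorem stating that samples near the current center can be discarded without changing the minimum enclosing ball (MEB). The original proof uses four lemmas to locate the unknown optimal ball. This paper gives a self-contained proof, with the same deletion radius, which does not locate that ball. One elementary lemma shows that every sufficiently small ball containing the current boundary samples also contains the discarded samples, and the theorem follows. The same argument shows that deletion leaves every later iterate of the algorithm unchanged.

## 1. Introduction

Core vector machines (CVMs) [2] train a classifier by approximating the MEB of the samples in a feature space. Each iteration looks for the sample furthest from the current center, so it pays to discard samples which cannot matter. Wang et al. [1] gave an explicit radius within which this is safe. Their proof has four ingredients:

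- the half-space property of MEBs, quoted from [3] and applied three times;
- a lower bound on the radius at the next iteration;
- two bounds on the distance from the current center to the optimal center;
- an upper bound on the optimal radius, obtained by shifting the current center.

Together these place the discarded samples in the optimal ball. A last step, that their removal does not let the ball shrink, is left implicit.

The proof in this paper keeps the shift and one application of the half-space property, and proves both. It has two steps:

- **Choosing a radius.** Each of the two terms in the deletion rule is matched with a radius $m$ at which all samples can be enclosed.
- **Comparing enclosing balls.** The full set and the preserved set are shown to have the same enclosing balls of radius at most $m$, and hence the same smallest one.

Section 2 discusses earlier work and Section 3 recalls the algorithm. The theorems are proved in Section 4, and Section 5 concludes. The only lemma is proved in Appendix A.

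## 2. Literature review on existing deletion rules

Ahipaşaoğlu and Yıldırım [4] showed how to eliminate interior points using an approximate MEB. Their threshold was improved by Källberg and Larsson [5] and by Pronzato [6]. Raj et al. [7, Corollary 9] derived a deletion rule from the duality gap and the optimality conditions of the full problem. That rule gives another route to the theorem of [1], which is compared with the present one in Section 4.2. I have not consulted the full texts of [4–6], and I claim no novelty for any deletion radius.

The geometric ingredients are also known. The half-space property appears in [3], and the resulting inequality between centers and radii is standard (see, e.g., [8, Lemma 2.1]). The closest result is due to Bezdek [9, Lemma 12 and Eq. (17)]: the balls of radius $m$ containing a set of circumradius $r$ all contain the ball of radius $m-\sqrt{m^2-r^2}$ about its circumcenter. Lemma 1 below is a form of this inclusion, with a direct proof. The shifted ball comes from [1, Lemma 4].

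The contribution here is the observation that this single inclusion covers both terms of the rule in [1] and also justifies the removal itself.

## 3. Brief review of the redundant samples deletion algorithm

Samples are identified with their images in the feature space, a real Hilbert space. Let $P$ be a finite set of at least two points, with $\mathrm{MEB}(P)=B(c,R)$. Balls are closed unless stated otherwise, and a ball of negative radius is empty.

At iteration $t$ there is a nonempty core set $S_t\subset P$, with $\mathrm{MEB}(S_t)=B(c_t,r_t)$. Let $p$ be a point of $P$ furthest from $c_t$, and put

$$D_1=\|p-c_t\|,\qquad D_2=\max_{x\in P\setminus\{p\}}\|x-c_t\|.$$

These are $D_{t_1}$ and $D_{t_2}$ in [1]. The deletion radius $r_d$ is defined by

$$\rho=\frac{D_1^2+r_t^2}{2D_1},\qquad d=\min\left\{\sqrt{D_1^2-\rho^2},\ \sqrt{\frac{(D_1+D_2)^2}{4}-r_t^2}\right\},\qquad r_d=\rho-d. \tag{1}$$

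The CVM algorithm starts from a set $S_0$ of two distinct points and a tolerance $\varepsilon>0$. It stops if $D_1\le(1+\varepsilon)r_t$, and otherwise sets $S_{t+1}=S_t\cup\{p\}$.

The redundant samples deletion (RSD) algorithm may, in addition, discard the samples at distance less than $r_d$ from $c_t$ at any iteration where it does not stop. Later values of $p$, $D_1$ and $D_2$ are computed from the preserved samples. In particular, $0<r_t<D_1$ whenever a deletion takes place.

## 4. Theoretical analysis of the deletion rule

### 4.1. Main results

Theorem 1 is the main theorem of [1]. Its proof uses only Lemma 1 of the appendix.

**Theorem 1.** *Let $0<r_t<D_1$. If any samples lying in $B(c_t,r_d)$ are removed from $P$, the remaining set has the same MEB as $P$.*

**Proof.** Take $c_t$ as the origin. We first find a number $m$ such that

$$P\text{ lies in a ball of radius }m,\qquad\text{and}\qquad m-r_d>\sqrt{m^2-r_t^2}. \tag{2}$$

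If $d$ is the first term of the minimum in (1), take $m=D_1$, so that $P\subset B(0,m)$. Both $m-\rho$ and $d$ are positive, and therefore

$$m-r_d=(m-\rho)+d>\sqrt{(m-\rho)^2+d^2}=\sqrt{2m^2-2m\rho}=\sqrt{m^2-r_t^2}.$$

Otherwise take $m=(D_1+D_2)/2$. Moving the center a distance $(D_1-D_2)/2$ towards $p$ puts $p$ at distance $m$, and every other sample at distance at most $D_2+(D_1-D_2)/2=m$. Since $p\notin S_t$, we have $D_2\ge r_t>r_t^2/D_1$. Hence $m>\rho$, and $m-r_d>d=\sqrt{m^2-r_t^2}$. This proves (2).

Let $T=\{y\in S_t:\|y\|=r_t\}$. By (2) and Lemma 1,

$$\text{every ball of radius at most }m\text{ containing }T\text{ contains }B(c_t,r_d)\text{ in its interior.} \tag{3}$$

One such ball is $B(c_t,r_t)$, which has $T$ on its boundary, so no point of $T$ is removed. By (3), a ball of radius at most $m$ therefore contains the remaining samples if and only if it contains $P$. Such a ball exists by (2), so the two sets have the same MEB. □

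Statement (3) applies to the later iterates as well as to the optimal ball. This gives the next result, whose final bound is Theorem 2 of [1].

**Theorem 2.** *Started from the same $S_0$, with ties broken by the same fixed ordering of $P$, the RSD and CVM algorithms produce the same core sets and stop at the same iteration. At that iteration, $d\le\sqrt{2\varepsilon+\varepsilon^2}\,R$.*

**Proof.** Suppose that the two algorithms have found the same $p$, $D_1$ and $D_2$ at all iterations $j<t$, so that they have the same $S_t$. The ball $B(c_t,r_t)$ contains each $S_j$, and $r_t\le R\le m_j$, where $m_j$ is the number in (2) at iteration $j$. By (3), all samples discarded so far lie in the interior of this ball.

Thus every sample at distance at least $r_t$ from $c_t$ is still present. The algorithms therefore agree on $p$, on $D_1$ and on the stopping test. If they continue, then $D_2\ge r_t$, so they agree on $D_2$ too. This completes the induction. At termination,

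$$d^2\le \frac{(D_1+D_2)^2}{4}-r_t^2\le D_1^2-r_t^2\le(2\varepsilon+\varepsilon^2)r_t^2\le(2\varepsilon+\varepsilon^2)R^2. \qquad\square$$

### 4.2. Remarks

- **Degenerate cases.** The condition $0<r_t<D_1$ is implicit in [1], and the statement for closed balls fails without it. On the real line, $P=S_t=\{-1,1\}$ gives $r_d=1$, while $P=\{0,1\}$ with $S_t=\{0\}$ gives $r_d=0$. In both examples an essential point would be removed. For the open ball, which the algorithm uses, the condition can be dropped. If $r_t=0$, then $r_d\le0$ and nothing is removed. If $r_t=D_1$, then $r_d=r_t$, and the last paragraph of the proof of Theorem 1 applies to the open ball with $m=r_t$.

- **Comparison with the original proof.** The growth estimate for $r_{t+1}$, the lower bound $R\ge\rho$ and the bound $\|c-c_t\|^2\le D_1^2-R^2$ are not used. They are replaced by the two numerical comparisons which establish (2). The proof of Theorem 1 mentions neither $c$ nor $R$, and needs no separate argument that interior points can be removed.

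- **Comparison with the duality route.** In the present notation, the rule of [7] discards the samples at distance less than $A-h$ from $c_t$, where $A=\sqrt{(D_1^2+r_t^2)/2}$ and $h=\sqrt{(D_1^2-r_t^2)/2}$. This radius is at least $r_d$ when $0<r_t<D_1$. For the first term in (1), use $A\ge\rho$ and $h^2=D_1^2-A^2$. For the second, put $e=(D_1-r_t)/2$ and $k=\sqrt{(D_1+r_t)^2/4-r_t^2}$. Then $k$ is at most that term, $k\ge e$ and $h^2=k^2+e^2$, so
$$h-k\le(\sqrt2-1)e\le\frac{A}{D_1+A}\cdot\frac{h^2}{D_1}=A-\rho.$$
As a proof of Theorem 1, this route needs the dual problem, its optimality conditions and a duality gap estimate, followed by a harder comparison than (2).

## 5. Conclusion

The deletion theorem of Wang et al. has been proved, with its original radius, from one inequality about balls containing the boundary points of the current core set. Because that inequality holds for every sufficiently small enclosing ball, it shows that deletion preserves both the exact MEB and the approximate MEB returned by the algorithm. As in [1], the analysis assumes that the MEB of each core set is computed exactly.

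## Appendix A. The lemma and its proof

**Lemma 1.** *Let $B(0,r)$ be the MEB of a finite nonempty set $S$, and let $T=\{y\in S:\|y\|=r\}$. If $T\subset B(z,s)$ and $s\le m$, then*

$$B\left(0,\ m-\sqrt{m^2-r^2}\right)\subset B(z,s).$$

**Proof.** Some $y\in T$ satisfies $\langle y,z\rangle\le0$. Otherwise, for small $\lambda>0$, the quantity

$$\|y-\lambda z\|^2=\|y\|^2-2\lambda\langle y,z\rangle+\lambda^2\|z\|^2$$

would be less than $r^2$ for all $y\in T$, and by continuity for all $y\in S\setminus T$, contradicting the minimality of $r$.

For this $y$ we have $s^2\ge\|y-z\|^2\ge r^2+\|z\|^2$. In particular $\|z\|\le s$, and so

$$(m-s+\|z\|)^2\le(m-s)^2+2(m-s)s+(s^2-r^2)=m^2-r^2.$$

Taking square roots gives $\|z\|+m-\sqrt{m^2-r^2}\le s$, and the triangle inequality gives the inclusion. □
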